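\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\irls}{\textsf{IRLS}}
\newcommand{\stir}{\textsf{STIR}}
\newcommand{\sgd}{\textsf{STIR-GD}}

\title{A Short Proof of Global Convergence for\\Stagewise-Truncated Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mukhoty, Gopakumar, Jain and Kar that stagewise-truncated iteratively reweighted least squares, and its gradient variant, recover a linear model from any starting point when a constant fraction of the responses is corrupted. The main step of the original proof is a concentration bound for weighted covariance matrices, uniform over all weights the algorithm might produce. We replace that step by one application of the Cauchy--Schwarz inequality, so that probability is needed only for the unweighted covariates. A single identity then gives the convergence of both algorithms. The guarantee holds for all target accuracies at once, needs $O(d)$ samples, and has a slightly better breakdown point for Gaussian covariates.
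\end{abstract}

\section{Introduction}
Let $w^*\in\R^d$ be an unknown model, observed through $n$ responses $y_i=\ip{x_i}{w^*}+b_i$. Most of the $b_i$ vanish, but an adversary controls an $\alpha$ fraction of them and may make these as large as it likes. Can a few rounds of weighted least squares find $w^*$, even from a starting point that the adversary has chosen?

Mukhoty, Gopakumar, Jain and Kar \cite{MGJK} showed that they can. Their algorithm \stir{} runs iteratively reweighted least squares (\irls) with a cap on the weights and raises the cap geometrically. Its variant \sgd{} takes gradient steps instead of solving least squares problems. The obstacle in analyzing either method is that the weights depend on the covariates, so that the weighted covariance matrix is not a sum of independent terms. In \cite{MGJK} this is overcome by a uniform convergence argument over all models near $w^*$.

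We show that this dependence can be ignored. The \emph{reciprocals} of the weights are essentially residuals, and their sum over the clean points is bounded deterministically. No other information about these weights is needed to bound the weighted covariance matrix from below.

\subsection{Our Contributions}
We reprove the main theorem of \cite{MGJK} for both algorithms, using three short lemmas in place of nine. There are two simplifications.
\begin{enumerate}
\item Weighted strong convexity follows from one displayed inequality (Lemma~\ref{lem:wsc}). The original proof needs an expectation bound and a concentration bound for fixed weights, a perturbation bound for the weights, a bound on the longest covariate, and a net over models \cite[Lemmata 6, 12--15]{MGJK}. None of these is used here.
\item Both updates are analyzed through the identity \eqref{eq:split}. This removes the case analysis for the weights of corrupted points and the function-value analysis of the gradient method \cite[Lemmata 9, 10]{MGJK}.
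\end{enumerate}
The proof quotes only Bernstein's inequality for scalar variables and the size of a net of the sphere. We also point out that the stopping test of \sgd{} must be read with a minimum stage length, since the theorem is false otherwise (see \S\ref{sec:method}).

\section{Related Work}
We compare with other global analyses of \irls, and then identify the sources of our tools.

\medskip\noindent\textbf{Global Analyses of \irls}: The closest work is \cite{MGJK}. The algorithms, the theorem, the induction over stages, and the plan of bounding the smallest eigenvalue of the weighted covariance matrix all come from there. Mukhoty, Dey and Kar \cite{MDK} carry this plan over to likelihood-based weights, again by way of a weighted strong convexity property.

Peng, K\"ummerle and Vidal \cite{PKV22}, building on \cite{KMS}, prove global linear convergence under a deterministic range space property. Their algorithm sets its cap by a different rule, which uses the number of corruptions, and their bound is $O(n\log\frac1\epsilon)$ iterations rather than $O(\log\frac1\epsilon)$. They also note that Lemma~5 of \cite{MGJK} fails for small sets and that the end of the proof of its Lemma~8 is not rigorous. Our argument avoids both problems. In \cite{PKV23} the same authors prove global linear and local quadratic convergence of a graduated non-convex variant, for Gaussian covariates. None of these results contains the theorem proved here.

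\medskip\noindent\textbf{Tools}: Comparing an $\ell_1$ norm with a weighted $\ell_2$ norm by Cauchy--Schwarz is a known device in the study of \irls. We take it from the analysis of the local convergence rate for sparse recovery by Daubechies, DeVore, Fornasier and G\"unt\"urk \cite[\S6]{DDFG}. Uniform lower bounds on $\sum_i|\ip{x_i}{v}|$ are standard in least absolute deviation regression (see \cite[Lemma 6.1]{DGKPX} for a recent instance), and ours is proved by the textbook net argument \cite{Ver}. What we add is the observation that these two tools give the global weighted eigenvalue bound, with a constant good enough to preserve the Gaussian breakdown point.

\section{Notation}
We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix, $\preceq$ for the semidefinite order, and $I_d$ for the identity. The covariates are the columns of $X\in\R^{d\times n}$. For $J\subseteq[n]$, the matrix $X_J$ is obtained from $X$ by zeroing the columns outside $J$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the parameters $R,m,L,\eta,\gamma$ introduced below, and on nothing else.

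\section{Problem Formulation}
The covariates $x_1,\dots,x_n$ are independent samples from a sub-Gaussian distribution $\cD$, that is, $\norm{\ip xv}_{\psi_2}\le R$ for $x\sim\cD$ and all unit vectors $v$. We do not assume that $\cD$ is centered or isotropic. Put
\[
m:=\min_{\norm v=1}\E|\ip xv|,\qquad L:=\max\big\{1,\ \norm{\E xx^\top}\big\}.
\]
Then $m\le\sqrt L$, and $L=1$ for isotropic distributions. We assume $m>0$. This is necessary, since otherwise the covariates lie in a fixed hyperplane through the origin and do not determine $w^*$.

\medskip\noindent\textbf{Noise Model}: The responses are $y=X^\top w^*+b$, where $b$ vanishes outside a set $B$ of at most $\alpha n$ bad points. The good points are $G=[n]\setminus B$.

\medskip\noindent\textbf{Adversary Model}: As in \cite{MGJK}, the set $B$ is fixed before the covariates are drawn. The values of $b$ on $B$ may depend arbitrarily on $X$ and $w^*$.

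\section{The Methods}
\label{sec:method}
Given a model $w$ and a truncation level $M>0$, form the residuals and weights
\[
r=X^\top w-y,\qquad s_i=\min\{1/|r_i|,\,M\},\qquad S=\operatorname{diag}(s_1,\dots,s_n).
\]
One \emph{iteration} replaces $w$ by
\begin{align*}
w^+&=(XSX^\top)^{-1}XSy=w-(XSX^\top)^{-1}XSr &&(\stir),\\
w^+&=w-\frac{\gamma}{Mn}\,XSr &&(\sgd).
\end{align*}
The step length is any constant $0<\gamma\le0.99/L$. For isotropic covariates this is the range treated in the proof of \cite[Lemma 9]{MGJK}.

Both algorithms take an initial model $w^1$, an initial level $M_1$ and an increment $\eta>1$. \emph{Stage} $T$ starts at $w^T$ and iterates at level $M_T=\eta^{T-1}M_1$. It ends once it has made at least $t_0$ iterations and the latest one satisfies
\begin{equation}\label{eq:stop}
\norm{w^+-w}\le\frac2{\eta M_T}.
\end{equation}
Its last iterate is $w^{T+1}$. For \stir{} we take $t_0=1$, so that \eqref{eq:stop} alone decides. For \sgd, $t_0$ is a constant given in Theorem~\ref{thm:main}.

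\medskip\noindent\textbf{The Minimum Stage Length}: The pseudocode of \sgd{} in \cite{MGJK} shows only the test \eqref{eq:stop}, while the proof there lets every stage run for a sufficiently large constant number of iterations. We follow the proof, because the test alone does not suffice. To see this, let $d=1$, and let $x$ equal $\pm10$ with probability $1/200$ each and $0$ otherwise. Take $b=0$, $w^*=1$, $w^1=0$, $M_1=1$ and $\eta=2$. With high probability $\frac1n\sum_i|x_i|\le0.2$. As $|s_ir_i|\le1$, every gradient step with $\gamma\le2$ then has length at most $0.4/M_T$ and passes \eqref{eq:stop}. With one step per stage the iterates travel at most $0.8$ in total, and so do not converge to $w^*$.

\section{Convergence Analysis}
The following is Theorem~1 of \cite{MGJK}, with an explicit value for its distribution-dependent constant.

\begin{theorem}\label{thm:main}
Let $c=1.1\,m^2/L^2$, let $\eta>1$, and suppose that $\alpha\le\frac c{2.88\eta+c}$. Take $t_0=1$ for \stir{} and $t_0=\big\lceil\frac{2}{\gamma c}\log(2\eta-1)\big\rceil$, or any larger constant, for \sgd. With probability at least $1-\exp(-\Omega(n)+O(d))$, the following holds for both algorithms, for all corruption values, and for all initializations with $M_1\norm{w^1-w^*}\le1$. Every stage ends within $t_0+1=O(1)$ iterations, and
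\[
\norm{w^K-w^*}\le\frac1{\eta^{K-1}M_1}\qquad\text{for all }K\ge1.
\]
In particular, for every $\epsilon>0$, the error is at most $\epsilon$ after $O(\log\frac1{M_1\epsilon})$ stages.
\end{theorem}

\noindent\textbf{Global Convergence} The starting point is unrestricted, provided that $M_1$ is small enough. One event serves all stages, so the failure probability does not depend on $\epsilon$ or $M_1$. The term $O(d)$ in its exponent replaces $O(d\log(d+n))$ in \cite{MGJK}.

\medskip\noindent\textbf{Breakdown Point} For standard Gaussian covariates $m^2=2/\pi$, so $c>0.70$, and the admissible fraction of corruptions exceeds $1/5.12$ as $\eta\to1$. The corresponding figures in \cite{MGJK} are $0.68$ and $1/5.25$. For some other distributions, the constant that arises inside the proof of \cite{MGJK} is larger than ours. Appendix~\ref{app:const}, which is not needed for Theorem~\ref{thm:main}, shows that the theorem holds with that constant too.

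\subsection{Proof Outline}
Randomness is used only to obtain two bounds that involve no weights and no models (Appendix~\ref{app:supp}). For $J\in\{G,B\}$ and all unit vectors $v$,
\begin{equation}\label{eq:design}
\sum_{i\in J}\ip{x_i}v^2\le1.01L|J|,\qquad\sum_{i\in J}|\ip{x_i}v|\ge0.99m|J|.
\end{equation}
Within a stage we measure the error in units of $1/M$. For a model $w$ with residuals $r$ and weights $S$, define
\[
z:=M(w-w^*),\qquad H_J:=\sum_{i\in J}\frac{s_i}M\,x_ix_i^\top,\qquad e:=X_BSr.
\]
A good point has $r_i=\ip{x_i}z/M$. Hence the vector that drives both updates splits as
\begin{equation}\label{eq:split}
XSr=H_Gz+e.
\end{equation}
The term $e$ is small however large the corruptions are, because $|s_ir_i|\le1$. If $H_G$ is bounded below, the first term therefore takes the iterates from $\norm z\le1$ to $\norm z\le1/\eta$, which is the unit ball of the next stage. Appendix~\ref{app:conv} carries out this calculation. We now prove the lower bound.

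\subsection{Establishing Weighted Strong Convexity}
\begin{lemma}\label{lem:wsc}
If \eqref{eq:design} holds for $J=G$ and $\norm z\le1$, then $H_G\succeq\lambda I_d$, where $\lambda:=0.71\,cL|G|$.
\end{lemma}
\begin{proof}
For $i\in G$ we have $M/s_i=\max\{1,|\ip{x_i}z|\}\le1+\ip{x_i}z^2/4$. So for a unit vector $v$, the Cauchy--Schwarz inequality and \eqref{eq:design} give
\[
(0.99m|G|)^2\le\Big(\sum_{i\in G}|\ip{x_i}v|\Big)^2\le\Big(\sum_{i\in G}\frac{s_i}M\ip{x_i}v^2\Big)\Big(\sum_{i\in G}\frac M{s_i}\Big)\le v^\top H_Gv\cdot\Big(1+\frac{1.01}4\Big)L|G|.
\]
Thus $v^\top H_Gv\ge0.782\,m^2|G|/L\ge\lambda$.
\end{proof}

\section{Conclusion and Future Work}
The global convergence of \stir{} and \sgd{} is a deterministic consequence of an $\ell_2$ upper bound and an $\ell_1$ lower bound on the unweighted covariates. It therefore extends to any design satisfying \eqref{eq:design}, whether or not the covariates are independent. We have treated only the main theorem of \cite{MGJK}, and not its extension to dense noise. It would be interesting to find an equally direct argument for the likelihood-based weights of \cite{MDK}, whose reciprocals grow too fast to be controlled by second moments.

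\appendix

\section{Supporting Results}
\label{app:supp}
We use two textbook facts \cite[Corollaries 2.8.3 and 4.2.13]{Ver}.
\begin{itemize}
\item \emph{Bernstein's inequality.} The average of $k$ i.i.d.\ variables of sub-exponential norm at most $A$ differs from its mean by more than $t$ with probability at most $2\exp(-ak\min\{t^2/A^2,t/A\})$, where $a>0$ is universal.
\item \emph{Nets.} For $0<\delta\le1$, the unit sphere and the unit ball of $\R^d$ each contain a $\delta$-net of at most $(3/\delta)^d$ points.
\end{itemize}

\begin{lemma}\label{lem:design}
A fixed nonempty set $J\subseteq[n]$ satisfies \eqref{eq:design} for all unit vectors $v$ with probability at least $1-\exp(-\Omega(|J|)+O(d))$.
\end{lemma}
\begin{proof}
For $p=1,2$ let $N_p(v)=\big(\frac1{|J|}\sum_{i\in J}|\ip{x_i}v|^p\big)^{1/p}$. These are seminorms, and $N_1\le N_2$. Take a $\delta$-net of the sphere with $\delta=m/(1000\sqrt L)\le0.001$. For a unit vector $u$, the variables $|\ip xu|$ and $\ip xu^2$ have sub-exponential norms $O(R)$ and $O(R^2)$. By Bernstein's inequality and a union bound, with the stated probability every net point $u$ satisfies
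\[
N_1(u)\ge0.999m,\qquad N_2(u)\le1.001\sqrt L.
\]
The maximum $Q$ of $N_2$ on the sphere then obeys $Q\le1.001\sqrt L+\delta Q$. So $Q\le1.003\sqrt L$, which gives the first bound. For the second, every unit vector $v$ has $N_1(v)\ge0.999m-\delta Q\ge0.99m$.
\end{proof}

\section{Convergence Analysis -- Remaining Details}
\label{app:conv}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Before drawing the covariates, enlarge $B$ to exactly $\lfloor cn/(2.88\eta+c)\rfloor$ points. This is allowed because $b$ may vanish on part of $B$. Now
\begin{equation}\label{eq:ratio}
|B|\le\frac c{2.88\eta}\,|G|.
\end{equation}
We may assume that $n$ exceeds a suitable constant, as the probability bound is otherwise vacuous. Both sets then have size $\Omega(n)$, so by Lemma~\ref{lem:design} both satisfy \eqref{eq:design} with the required probability. The rest of the proof is deterministic.

Suppose that $\norm{w^T-w^*}\le1/M_T$, as is the case for $T=1$. By Lemma~\ref{lem:stage} below, all iterates of stage $T$ from the $t_0$-th onward lie within $1/(\eta M_T)$ of $w^*$. By the triangle inequality, the stage ends at iteration $t_0$ or $t_0+1$. In either case $\norm{w^{T+1}-w^*}\le1/M_{T+1}$. Induction on $T$ completes the proof.
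\end{proof}

\begin{lemma}\label{lem:stage}
Assume \eqref{eq:design} and \eqref{eq:ratio}. If either algorithm iterates at a fixed level $M$ starting from $\norm z\le1$, then $\norm z\le1/\eta$ after any number $t\ge t_0$ of iterations.
\end{lemma}
\begin{proof}
Put $\theta=1.01L|B|$. By \eqref{eq:ratio}, $\theta/\lambda\le1.01/(0.71\cdot2.88\eta)\le1/(2\eta)$. Since $0<s_i\le M$ and $|s_ir_i|\le1$, Lemma~\ref{lem:wsc} and \eqref{eq:design} show that whenever $\norm z\le1$,
\[
\lambda I_d\preceq H_G\preceq1.01Ln\,I_d,\qquad0\preceq H_B\preceq\theta I_d,\qquad\norm e\le\norm{X_B}\sqrt{|B|}\le\theta.
\]
Write $z^+=M(w^+-w^*)$, and substitute \eqref{eq:split} into the two updates.

For \stir{} we have $XSX^\top=M(H_G+H_B)$, so that
\[
z^+=(H_G+H_B)^{-1}(H_Bz-e),\qquad\norm{z^+}\le\frac{2\theta}\lambda\le\frac1\eta.
\]
In particular $\norm{z^+}\le1$, and the same bound applies to all later iterations.

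For \sgd{} put $\rho=\gamma\lambda/n$. As $1.01L\gamma\le1$, the eigenvalues of $\frac\gamma nH_G$ lie in $[\rho,1]$, so that
\[
z^+=\Big(I_d-\frac\gamma nH_G\Big)z-\frac\gamma ne,\qquad\norm{z^+}\le(1-\rho)\norm z+\frac\rho{2\eta}.
\]
The iterates therefore stay in the unit ball, and after $t$ iterations
\[
\norm z\le\frac{1+(2\eta-1)(1-\rho)^t}{2\eta}.
\]
Since $c\le1.1$, \eqref{eq:ratio} gives $|G|\ge0.72n$, and hence $\rho\ge\gamma c/2$. For $t\ge t_0$ it follows that $(2\eta-1)(1-\rho)^t\le1$, as required.
\end{proof}

\section{Distribution-specific Constants}
\label{app:const}
The proof of Theorem~\ref{thm:main} is complete. This appendix only compares constants. The proof in \cite{MGJK}, written for isotropic distributions ($L=1$), produces the value
\[
c_0:=\inf_{\norm u=\norm v=1}\E\frac{\ip xv^2}{\max\{1,|\ip xu|\}}.
\]
The argument of Lemma~\ref{lem:wsc}, applied to expectations, gives $c_0\ge m^2/(1+L/4)$, and the choice $u=v$ gives $c_0\le m$. For the standard Gaussian $c_0\approx0.683$ \cite[Appendix D.1]{MGJK}, which is below our constant. For distributions where $c_0$ is the better constant, it can be kept by a shortened form of the net argument of \cite{MGJK}.

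\begin{claim}
Theorem~\ref{thm:main} also holds with $c=c_0/L$.
\end{claim}
\begin{proof}
The value of $c$ was used only through the bound $c\le1.1$, which still holds, and through Lemma~\ref{lem:wsc}. So it suffices to show that, with the required probability, $H_G\succeq0.71c_0|G|\,I_d$ for all $\norm z\le1$.

Choose a constant $\tau\ge1$ with $\E\ip xv^4\le0.1c_0\tau$ for all unit vectors $v$. For $\norm z\le1$ and $\norm v=1$ let
\[
F(z,v):=\frac1{|G|}\sum_{i\in G}\frac{\min\{\ip{x_i}v^2,\tau\}}{\max\{1,|\ip{x_i}z|\}}\ \le\ \frac{v^\top H_Gv}{|G|}.
\]
Since $\min\{q^2,\tau\}\ge q^2-q^4/\tau$, we have $\E F(z,v)\ge0.9c_0$. Each summand lies in $[0,\tau]$ and is $2\tau$-Lipschitz in each of its two inner products. Under \eqref{eq:design}, $F$ is therefore $4\tau\sqrt L$-Lipschitz in each argument. Take $\delta$-nets of the ball and the sphere with $\delta=c_0/(100\tau\sqrt L)$. By Bernstein's inequality, $F\ge0.8c_0$ at all pairs of net points with probability at least $1-\exp(-\Omega(n)+O(d))$. Then $F\ge0.72c_0$ everywhere.
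\end{proof}

\end{document}
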